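# The Price of a Fixed Graph in Online Closed Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online closure principle of Fischer, Bofill Roig and Brannath yields two closures of Alpha-Spending that control the familywise error rate under arbitrary dependence: closed Alpha-Spending and the Online-Graph. We determine how close the second can come to the first if its weights are chosen freely but fixed in advance. The price of a graph is the factor by which its level must be raised so that, for all $p$-values, it makes every rejection of closed Alpha-Spending. On an infinite stream, a finite price is possible only if the spending sequence decays at least exponentially. For $n$ hypotheses and any non-increasing spending sequence, we find the optimal price up to a universal constant. For spending sequences of order $k^{-h}$, $h>1$, it has order $(n/\log^h n)^{1/(h+1)}$. For the same sequences, a fixed number $M$ of entangled graphs has optimal price $n^{1/(1+h+\dots+h^M)+o(1)}$, and $(1+o(1))\log\log n/\log h$ graphs are necessary and sufficient for any fixed price above $e$. The bounds concern uniform comparisons, not average power.

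**Keywords:** online multiple testing · graphical procedures · familywise error rate · lower bounds

## 1 Introduction

Closed tests [12] based on weighted Bonferroni tests [10] are commonly specified by a graph, following Bretz et al. [2]. The graph is fixed before the data are seen, and its arrows say where the level of a rejected hypothesis goes. Many standard procedures with familywise error rate (FWER) control have this form. Holm's procedure, for example, is the complete graph with equal weights. In this paper, we ask whether fixed graphs can also reproduce the online counterpart of Holm's procedure, at least approximately.

In online multiple testing [8], each hypothesis must be decided before the next one is seen. Fischer, Bofill Roig and Brannath [4] developed a closure principle for this setting and applied it to Alpha-Spending in two ways. *Closed Alpha-Spending* tests at level $\alpha\gamma_k$ when $k-1$ hypotheses have been accepted so far, where $(\gamma_k)$ is non-increasing and sums to at most one. Like Holm's procedure, it only counts the hypotheses that have not been rejected. The *Online-Graph*, which Tian and Ramdas [14] introduced as Online-Fallback, passes levels forward along prespecified arrows. A remark in [4, Section 4.2] observes that the two procedures can be made to agree if $(\gamma_k)$ is geometric. For other sequences, the arrows proposed there depend on earlier rejections.

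Later work showed that graphs with data-dependent weights contain all procedures obeying the ADDIS principle [5, Proposition 3.2]. Other optimality results concern the event of making at least one rejection [4, 6] and the completeness of closed testing for true discovery bounds [7]. In the offline setting, Maurer and Bretz [13] enlarged the class of graphical procedures by *entangling* several graphs. We are not aware of a quantitative lower bound for Online-Graphs with fixed weights. In particular, these results leave open whether some other choice of arrows matches closed Alpha-Spending for the sequences $\gamma_k\propto k^{-h}$ used in the simulations and the genetic application of [4].

We show that no choice does, and we measure by how much the best choice fails. Suppose that a graph on $n$ hypotheses tests each hypothesis at level at least $\alpha\delta$ as long as nothing has been accepted. Then $O(\delta^{-1}\log n)$ suitably placed acceptances reduce the level of some hypothesis to $O(\alpha/n)$. More precisely, the levels guaranteed by any Online-Graph are matched, up to a universal constant, by a geometric graph combined with a Bonferroni correction. For $\gamma_k=k^{-h}/\zeta(h)$, $h>1$, we obtain the following picture.

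| Graphs allowed | Hypotheses | Factor on $\alpha$ needed to dominate closed Alpha-Spending |
|---|---|---|
| finitely many | infinitely many | no finite factor suffices |
| one | $n$ | of order $(n/\log^h n)^{1/(h+1)}$ |
| a fixed number $M$ | $n$ | $n^{1/(1+h+\dots+h^M)+o(1)}$ |
| $(1+o(1))\log\log n/\log h$ | $n$ | bounded |
| a continuous mixture | infinitely many | $1$ |

Section 2 sets up the comparison. It also shows that, under arbitrary dependence, both procedures of [4] are admissible when their weights sum to one. We then treat infinite streams (Section 3), finite streams (Section 4) and entangled graphs (Section 5). Section 6 draws consequences for sample sizes, ADDIS-Graphs and graphs with cycles, and Section 7 is a discussion.

## 2 Online weighting schemes

Let $H_i$, $i\in[n]$, be hypotheses with valid $p$-values $p_i$. Here $[n]=\{1,\dots,n\}$, and $n=\infty$ with $[\infty]=\mathbb N$ is allowed. Logarithms are natural unless a base is shown.

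**Definition 2.1 (Weighting scheme).** A *weighting scheme* $w$ consists of numbers $w_i(A)\ge 0$ for $i\in[n]$ and $A\subseteq[i-1]$. For general $A$ we write $w_i(A)=w_i(A\cap[i-1])$. We require
$$w_i(A)\ge w_i(B)\ \text{ for } A\subseteq B,\qquad \sum_{i\in I}w_i(I)\le 1\ \text{ for all } I\subseteq[n].$$
At level $\alpha\in(0,1)$, the scheme rejects $H_i$ if $p_i\le\alpha w_i(A)$, where $A$ indexes the previously accepted hypotheses.

The levels $\alpha_i^I=\alpha w_i(I)$ are predictable in the sense of [4] and define consonant $\alpha$-level intersection tests. By [4, Theorem 4.2], each scheme is therefore an online closed procedure. It controls the FWER under arbitrary dependence.

A *spending sequence* is a non-negative, non-increasing sequence $\gamma=(\gamma_k)_{k\in\mathbb N}$ with sum at most one. Closed Alpha-Spending is the scheme $w_i(A)=\gamma_{|A|+1}$. We call $\gamma$ *polynomial with exponent* $h>1$ if there are $a,b>0$ with
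$$a k^{-h}\le\gamma_k\le b k^{-h}\qquad(k\in\mathbb N).\tag{1}$$

### 2.1 Graphs and random walks

**Definition 2.2 (Online-Graph [4, 14]).** Fix initial weights $s_i\ge0$ with $\sum_i s_i\le 1$ and edge weights $g_{j,i}\ge 0$ with $\sum_{i>j}g_{j,i}\le 1$. The *Online-Graph* is the scheme
$$w_i(A)=s_i+\sum_{j<i,\ j\notin A}w_j(A)\,g_{j,i}.$$

We do not require any relation between these weights and $\gamma$.

Graph weights can be read as hitting probabilities; see [9] and, for the same structure in choice models, [1]. Start a walk at $i$ with probability $s_i$, and move it from $j$ to $i$ with probability $g_{j,i}$. With the remaining probability, the walk does not start or stops. Let $S$ be the set of visited indices. Splitting according to the last step before $i$ shows that
$$w_i(A)=\Pr(i\in S,\ S\cap A=\emptyset)\qquad(A\subseteq[i-1]).\tag{2}$$
This walk is an auxiliary object and is unrelated to the distribution of the data. We write $u_i=w_i(\emptyset)=\Pr(i\in S)$.

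**Definition 2.3 (Entangled graphs [13] and mixtures).** An *$M$-entangled graph* is a scheme $\sum_{\nu=1}^M v_\nu w^\nu$, where the $w^\nu$ are Online-Graphs, $v_\nu\ge0$ and $\sum_\nu v_\nu\le1$. A *mixture* is a scheme of the form (2) for an arbitrary random set $S$.

Every fixed set is the range of a deterministic walk. Hence, mixtures are what one obtains by entangling arbitrarily many graphs.

For $\theta\in[0,1]$, put $G_\theta(k)=\theta(1-\theta)^{k-1}$. The *geometric graph* has $s_i=G_\theta(i)$ and $g_{j,i}=G_\theta(i-j)$. Its walk visits the indices independently with probability $\theta$, so $w_i(A)=G_\theta(|A|+1)$. This is the coincidence noted in [4]. Since $(1-1/K)^{K-1}\ge 1/e$ for real $K\ge1$,
$$G_{1/K}(k)\ge \frac1{eK}\qquad(1\le k\le K).\tag{3}$$
For finite $n$, the *padded geometric graph* has the same edges and $s_i=(G_\theta(i)+1/n)/2$. Graph weights are linear in $s$ and satisfy $w_i(A)\ge s_i$. The padded graph therefore has
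$$w_i(A)\ge \tfrac12\big(G_\theta(|A|+1)+1/n\big).\tag{4}$$

### 2.2 Admissibility and the price of a graph

We first note that the two procedures of [4] cannot be uniformly improved when they use all their weight. The proof is in the Appendix.

**Proposition 2.4.** *Let $n=\infty$, and let $w$ be a scheme with $\sum_{i\in I}w_i(I)=1$ for every $I$ with finite complement. Then no online procedure that is a function of the $p$-values and controls the FWER at level $\alpha$ under arbitrary dependence uniformly improves $w$ at level $\alpha$.*

The assumption holds for closed Alpha-Spending if $\sum_k\gamma_k=1$. It holds for an Online-Graph if all sums in Definition 2.2 equal one, because $S$ is then infinite. Admissibility thus does not separate the two procedures, and we compare the levels they guarantee.

**Definition 2.5 (Guarantee and price).** The *guarantee* of a scheme $w$ is
$$f_k(w)=\inf\{w_i(A): i\in[n],\ A\subseteq[i-1],\ |A|\le k-1\}\qquad(k\in[n]).$$
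Its *price* relative to $\gamma$ is $\sup_{k\in[n]}\gamma_k/f_k(w)$, where $0/0=0$. We denote the infimum of the price over all $M$-entangled graphs by $C_M(\gamma,n)$, and the infimum over all mixtures by $C_\infty(\gamma,n)$.

We say that one procedure *dominates* another if, for every sequence of $p$-values, it rejects all hypotheses that the other rejects.

**Lemma 2.6.** *Let $\alpha$ and $C\alpha$ lie in $(0,1)$. A scheme $w$ at level $C\alpha$ dominates closed Alpha-Spending at level $\alpha$ if and only if its price is at most $C$.*

*Proof.* Since $\gamma$ is non-increasing, the price is at most $C$ if and only if $Cw_i(A)\ge\gamma_{|A|+1}$ for all $i$ and $A\subseteq[i-1]$.

Suppose this holds. By induction on $i$, the set $A'$ accepted by $w$ before step $i$ is contained in the set $A$ accepted by closed Alpha-Spending. Indeed, $A'\subseteq A$ gives $C\alpha w_i(A')\ge C\alpha w_i(A)\ge\alpha\gamma_{|A|+1}$.

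Conversely, fix $i$ and $A$. Set $p_j=1$ for $j\in A$, set $p_j=0$ for the other $j<i$, and set $p_i=\alpha\gamma_{|A|+1}$. Both procedures accept exactly $A$ before step $i$, and closed Alpha-Spending rejects $H_i$. Domination gives $Cw_i(A)\ge\gamma_{|A|+1}$. ∎

## 3 Infinite streams

On an infinite stream, the geometric graphs already give the best possible guarantees.

**Theorem 3.1 (Optimality of geometric graphs).** *Let $n=\infty$.*

1. *For every $M$-entangled graph $w=\sum_\nu v_\nu w^\nu$, there are $\theta_1,\dots,\theta_M\in[0,1]$ with $f_k(w)\le\sum_\nu v_\nu G_{\theta_\nu}(k)$ for all $k$.*
2. *For every mixture $w$, there is a random variable $Y$ with values in $[0,1]$ such that $f_k(w)\le \mathbb E\,G_Y(k)$ for all $k$.*

The proof begins with a weak-limit argument familiar from the theory of exchangeable sequences [11]. The Markov property then restricts the limit to two values.

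*Proof.* Let $S_\nu$ be the random set of $w^\nu$, and let $X_j^\nu=\mathbb 1\{j\in S_\nu\}$. Bounded sequences in $L^2$ have weakly convergent subsequences. Hence, along a common subsequence, each $X_j^\nu$ converges weakly to a $\sigma(S_\nu)$-measurable variable $Y_\nu$ with values in $[0,1]$. All limits below are taken along this subsequence.

For $j_1<\dots<j_k$, formula (2) gives
$$f_k(w)\le\sum_\nu v_\nu\,\mathbb E\big[(1-X^\nu_{j_1})\cdots(1-X^\nu_{j_{k-1}})X^\nu_{j_k}\big].$$
Let $j_k\to\infty$, then $j_{k-1}\to\infty$, and so on. This yields $f_k(w)\le\sum_\nu v_\nu\mathbb E\,G_{Y_\nu}(k)$. So far the random sets could have been arbitrary, so the second assertion follows.

Now fix $\nu$ and drop it from the notation. If $\mathbb EY=0$, take $\theta=0$. Otherwise, let $B\in\sigma(X_1,\dots,X_t)$ and $t<j<l$. The Markov property at $j$ gives
$$\mathbb E[\mathbb 1_BX_jX_l]\,\mathbb E[X_j]=\mathbb E[\mathbb 1_BX_j]\,\mathbb E[X_jX_l].$$
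Letting $l\to\infty$ and then $j\to\infty$, we obtain
$$\mathbb E[\mathbb 1_BY^2]=\theta\,\mathbb E[\mathbb 1_BY],\qquad\text{where }\theta=\mathbb E[Y^2]/\mathbb E[Y]\in(0,1].$$
The events $B$, with $t$ varying, form an algebra that generates $\sigma(S)$. Hence $Y^2=\theta Y$ almost surely. Thus $Y\in\{0,\theta\}$ and $\mathbb E\,G_Y(k)\le G_\theta(k)$. ∎

**Corollary 3.2.** *Let $n=\infty$, and let $\gamma$ be a spending sequence with sum one.*

1. *Some Online-Graph dominates closed Alpha-Spending at the same level if and only if $\gamma=G_\theta$ for some $\theta\in(0,1]$.*
2. *For finite $M$, we have $C_M(\gamma,\infty)<\infty$ if and only if $\gamma_k=O(q^k)$ for some $q\in(0,1)$.*
3. *Some mixture dominates closed Alpha-Spending at the same level if and only if $\gamma_k=\mathbb E\,G_Y(k)$ for all $k$, for some $Y$ with values in $[0,1]$. This holds for $\gamma_k=k^{-h}/\zeta(h)$, $h>1$.*
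4. *We have $C_\infty(\gamma,\infty)\le e$, and no smaller constant works for all $\gamma$.*

*Proof.* In the first three assertions, sufficiency follows by using geometric graphs or a mixture of them. Necessity follows from Theorem 3.1. In the first and third assertions, the upper bound from that theorem sums to at most one over $k$, so it must equal $\gamma$. The example follows from
$$k^{-h}=\frac1{\Gamma(h)}\int_0^\infty G_{1-e^{-t}}(k)\,\frac{t^{h-1}}{e^t-1}\,dt .$$

For the last assertion, put $\pi_K=K(\gamma_K-\gamma_{K+1})\ge0$. Then $\sum_K\pi_K=\sum_k\gamma_k$, and (3) gives
$$\gamma_k=\sum_{K\ge k}\frac{\pi_K}{K}\le e\sum_K\pi_KG_{1/K}(k).\tag{5}$$
This proves the upper bound. If $\gamma$ is uniform on $[K]$, Theorem 3.1 bounds the price of every mixture from below by
$$\frac{\gamma_K}{\max_\theta G_\theta(K)}=(1-1/K)^{-(K-1)},$$
which tends to $e$. ∎

The last assertion is an analogue of the sharp factor $e/(e-1)$ of Devanur et al. [3] for approximating budgeted additive functions by coverage functions. Here the increments of the set functions are compared, rather than their values.

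## 4 Finite streams

Theorem 3.1 gives no information at a finite horizon, where the graph may be tailored to $n$. For instance, it can reserve weight of order $1/n$ for every hypothesis. The main theorem says that, up to a constant, this is the only gain.

**Theorem 4.1 (Guarantee of an Online-Graph).** *Let $w$ be an Online-Graph on $n<\infty$ hypotheses, and let $\delta=f_1(w)=\min_i u_i$. Then*
$$f_k(w)\le \delta\,e^{1-\delta k/16}+\frac8n\qquad(k\in[n]).\tag{6}$$
*Consequently, for every spending sequence $\gamma$,*
$$\frac{\kappa(\gamma,n)}{47}\le C_1(\gamma,n)\le2\kappa(\gamma,n),\qquad\text{where }\ \kappa(\gamma,n)=\min_{\theta\in[0,1]}\max_{k\in[n]}\frac{\gamma_k}{G_\theta(k)+1/n}.$$

The difficulty is that long arrows can carry weight past any given set of accepted hypotheses. However, the steps of a walk have total length at most $n$. We therefore choose the acceptances so that the surviving fraction of weight is at most proportional to the distance from a target hypothesis. The next lemma shows that, for an average target, few acceptances are needed and little weight arrives.

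**Lemma 4.2.** *Consider an Online-Graph on $n<\infty$ hypotheses. Let $x\ge0$, $m\in\mathbb N$ and $J_i=\{i,\dots,i+m-1\}\cap[n]$. There are sets $A_i\subseteq[i-1]$ such that, with $\rho_i=\Pr(S\cap A_i=\emptyset,\ S\cap J_i\ne\emptyset)$,*
$$\sum_{i=1}^n\sum_{j\in A_i}u_j\le 2n\sum_{d=1}^n\frac1{d+x}\qquad\text{and}\qquad\sum_{i=1}^n\rho_i\le 2m+x .$$

*Proof.* Let $F_{l,j}=u_lg_{l,j}$ be the probability that the walk steps from $l$ to $j$. Taking the expectation of the total length of the steps gives
$$\sum_{l<j}F_{l,j}(j-l)\le n.\tag{7}$$

Fix $i$ and put $t_j=(i-j+x)/n$ for $j<i$. Go through $j=1,\dots,i-1$ in order, and put $j$ into $A_i$ if and only if
$$y_j:=w_j(A_i)>t_ju_j.$$
This is well defined, because $y_j$ depends only on $A_i\cap[j-1]$. With $z_j=y_j\mathbb 1\{j\notin A_i\}$, we have
$$z_j\le t_ju_j,\qquad y_j=s_j+\sum_{l<j}z_lg_{l,j}.\tag{8}$$

We first bound the size of $A_i$:
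$$
\begin{aligned}
\sum_{j\in A_i}u_j&\le\sum_{j<i}\frac{y_j-z_j}{t_j}
=\sum_{j<i}\frac{s_j}{t_j}+\sum_{l<j<i}\frac{z_lg_{l,j}}{t_j}-\sum_{l<i}\frac{z_l}{t_l}\\
&\le\sum_{j<i}\frac{s_j}{t_j}+\sum_{l<j<i}z_lg_{l,j}\Big(\frac1{t_j}-\frac1{t_l}\Big)\\
&\le\sum_{j<i}\frac{ns_j+\sum_{l<j}F_{l,j}(j-l)}{i-j+x}.
\end{aligned}
$$
The second line uses $\sum_jg_{l,j}\le1$. The third uses (8) and
$$t_l\Big(\frac1{t_j}-\frac1{t_l}\Big)=\frac{j-l}{i-j+x}>0.$$
The numerators in the third line do not depend on $i$. By (7), their sum over $j\in[n]$ is at most $2n$. Summing over $i$ proves the first inequality.

For the second, consider the first visit of the walk to $J_i$. It is either the start of the walk or a step from some $l<i$. Hence, by (8) and $i\le j$,
$$\rho_i=\sum_{j\in J_i}\Big(s_j+\sum_{l<i}z_lg_{l,j}\Big)\le\sum_{j\in J_i}s_j+\frac1n\sum_{j\in J_i}\sum_{l<i}F_{l,j}\,(j-l+x).$$
Now sum over $i$. Each $s_j$ occurs at most $m$ times. A pair $(l,j)$ with $j-l=d$ occurs at most $\min(d,m)$ times, and $\min(d,m)(d+x)\le d(m+x)$. By (7), the total is at most $m+(m+x)$. ∎

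*Proof of Theorem 4.1.* If $\delta k<16$, then (6) follows from $f_k(w)\le\delta$. Assume $\delta k\ge16$, and apply Lemma 4.2 with
$$m=\lceil k/2\rceil,\qquad x=\frac{n}{e^{\delta k/16}-1}.$$
We have $\sum_{d=1}^n1/(d+x)\le\log(1+n/x)=\delta k/16$. Since $u_j\ge\delta$, it follows that $\sum_i|A_i|\le nk/8$. Therefore
$$\sum_{i=1}^n\Big(\frac{8|A_i|}{nk}+\frac{\rho_i}{2m+x}\Big)\le2 .$$
At least $n/2$ indices satisfy $i\le n-m+1$, so one of them has a summand of at most $4/n$. For this index,
$$|J_i|=m,\qquad |A_i|\le\lfloor k/2\rfloor,\qquad\rho_i\le 4(2m+x)/n.$$

For $j\in J_i$, the set $B_j=A_i\cup\{i,\dots,j-1\}$ has at most $k-1$ elements. By (2), the $m$ weights $w_j(B_j)$ sum to $\rho_i$. Thus
$$f_k(w)\le\frac{\rho_i}m\le\frac8n+\frac{8}{k(e^{\delta k/16}-1)}\le\frac8n+\delta e^{-\delta k/16}.$$
The last step uses $8/k\le\delta/2$ and $e^y-1\ge e^y/2$ for $y\ge1$. This proves (6).

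Next, put $\theta=1-e^{-\delta/16}$. Then $\theta\ge\delta/(16+\delta)\ge\delta/17$, so $G_\theta(k)\ge(\delta/17)e^{-\delta k/16}$. As $17e<47$, inequality (6) gives
$$f_k(w)\le47\big(G_\theta(k)+1/n\big)\qquad(k\in[n]).$$
This is the lower bound on $C_1$. The upper bound follows from (4). ∎

Solving the one-dimensional problem that defines $\kappa$ gives the following rate. The calculation is in the Appendix.

**Corollary 4.3.** *If $\gamma$ is polynomial with exponent $h>1$, then, as $n\to\infty$,*
$$C_1(\gamma,n)\asymp\Big(\frac n{\log^hn}\Big)^{1/(h+1)},$$
*with constants depending only on $a$, $b$ and $h$. A padded geometric graph attains this order.*

For the sequence $\gamma_k=6/(\pi^2k^2)$ of the simulations in [4], the optimal price has order $n^{1/3}/\log^{2/3}n$.

## 5 Entangled graphs

For polynomial sequences, one graph has a polynomial price, while unrestricted mixtures have price at most $e$. We now describe the transition between these cases. Put $\sigma_{-1}=0$ and $\sigma_t=1+h+\dots+h^t$, so that $\sigma_t=1+h\sigma_{t-1}$.

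**Theorem 5.1 (Price of $M$ graphs).** *Let the spending sequence $\gamma$ satisfy (1). For all integers $n\ge2$ and $M\ge1$,*
$$\frac{a\,(n^{1/\sigma_M}-1)}{7M(1+\log n)}\le C_M(\gamma,n)\le e\,b\,(M+1)\,n^{1/\sigma_M}.$$

Different components may serve different hypotheses, so each component may have guarantee zero. Theorem 4.1 therefore cannot be applied to the components separately. We need a version of Lemma 4.2 in which the size of $A_i$ is controlled by $u_i$ alone.

**Lemma 5.2.** *For every Online-Graph on $2\le n<\infty$ hypotheses, there are sets $A_i\subseteq[i-1]$ with*
$$\frac1n\sum_{i=1}^n\big(u_i|A_i|+n\,w_i(A_i)\big)\le7(1+\log n).$$

*Proof.* For $t=1,\dots,\lceil\log_2n\rceil$, let $V_t=\{i:2^{-t}<u_i\le2^{1-t}\}$. The successive visits of the walk to a non-empty $V_t$ again form a Markov walk with increasing indices. They define an Online-Graph on $|V_t|$ hypotheses. By (2), this graph has the same weights $w_i(A)$ for $i\in V_t$ and $A\subseteq V_t$.

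Apply Lemma 4.2 to this graph with $x=0$ and $m=1$. Since $u_i\le2u_j$ for $i,j\in V_t$, we obtain
$$\sum_{i\in V_t}u_i|A_i|\le4|V_t|(1+\log n),\qquad\sum_{i\in V_t}w_i(A_i)\le2 .$$
Indices outside all $V_t$ have $u_i\le1/n$, and for them we take $A_i=\emptyset$. The average in the lemma is then at most
$$4(1+\log n)+2\lceil\log_2n\rceil+1\le7(1+\log n).\qquad∎$$

*Proof of Theorem 5.1.* We begin with the lower bound. Let $w=\sum_\nu v_\nu w^\nu$ have price at most $C$. Put
$$c=C/a,\qquad D=7M(1+\log n),\qquad Q=1+cD.$$
Sum Lemma 5.2 over the $M$ components. This gives one index $i$ and sets $A^\nu\subseteq[i-1]$ with
$$u_i^\nu|A^\nu|\le D,\qquad w_i^\nu(A^\nu)\le D/n\qquad(\nu=1,\dots,M).\tag{9}$$

We block the components one at a time. After $t$ steps, we will have a union $B_t$ of the sets $A^\nu$ of $t$ distinct components, with
$$k_t:=|B_t|+1\le Q^{\sigma_{t-1}}.$$
Start with $B_0=\emptyset$. Given $B_t$, the bound on the price implies $w_i(B_t)\ge1/(ck_t^h)$. Hence some component $\nu$ satisfies $w_i^\nu(B_t)\ge1/(ck_t^h)$.

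If $\nu$ has not been used yet, then $u_i^\nu\ge1/(ck_t^h)$, and (9) gives $|A^\nu|\le cDk_t^h$. We set $B_{t+1}=B_t\cup A^\nu$ and obtain
$$k_{t+1}\le k_t+cDk_t^h\le Qk_t^h\le Q^{\sigma_t}.$$

If $\nu$ has been used, then $A^\nu\subseteq B_t$, and (9) gives $1/(ck_t^h)\le D/n$. Thus $n\le Qk_t^h\le Q^{\sigma_t}$.

The second case must occur for some $t\le M$. Therefore $n\le Q^{\sigma_M}$, which is the lower bound.

For the upper bound, put $R=n^{1/\sigma_M}$ and $K_\nu=R^{\sigma_{\nu-1}}$. Then $K_0=1$, $K_\nu=RK_{\nu-1}^h$ and $K_{M+1}=n$. Give weight $2/(M+1)$ to the padded geometric graph with parameter $1/K_1$. Give weight $1/(M+1)$ to each geometric graph with parameter $1/K_\nu$, $2\le\nu\le M$. By (4), the resulting scheme has
$$(M+1)f_k(w)\ge\frac1n+\sum_{\nu=1}^MG_{1/K_\nu}(k).$$
Each $k\in[n]$ lies in $[K_{\nu-1},K_\nu]$ for some $1\le\nu\le M+1$. By (3), or by the term $1/n$ if $\nu=M+1$, the right-hand side is at least
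$$\frac1{eK_\nu}=\frac{K_{\nu-1}^{-h}}{eR}\ge\frac{\gamma_k}{ebR}.\qquad∎$$

The lower bound is uniform in $M$. It therefore also determines how many graphs are needed for a bounded price. The proof is in the Appendix.

**Corollary 5.3 (Number of graphs).** *Let $\gamma$ be polynomial with exponent $h>1$, and fix $C>e$. As $n\to\infty$, the smallest $M$ with $C_M(\gamma,n)\le C$ is*
$$(1+o(1))\frac{\log\log n}{\log h}.$$

## 6 Applications

### 6.1 Sample sizes

In practice, a loss of level is compensated by collecting more data. Let $z(y)$ be the upper $y$-quantile of the standard normal distribution. For a given effect, a one-sided $z$-test at level $y$ needs a sample size proportional to $(z(y)+z(\beta))^2$ to reach power $1-\beta$.

Fix $\alpha,\beta\in(0,1/2)$, and run both a scheme $w$ and closed Alpha-Spending at level $\alpha$. Compare the required sample sizes for the same hypothesis after the same earlier decisions. The largest ratio is
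$$N(w)=\max_{k\in[n]}\frac{(z(\alpha f_k(w))+z(\beta))^2}{(z(\alpha\gamma_k)+z(\beta))^2}.$$

**Proposition 6.1.** *If $\gamma$ is polynomial with exponent $h>1$, the infimum of $N(w)$ over all Online-Graphs on $n$ hypotheses has order $\sqrt{\log n}$ as $n\to\infty$.*

*Proof.* Uniformly in $y\in(0,\alpha]$, we have $(z(y)+z(\beta))^2\asymp\log(1/y)$. The $k$-th ratio therefore has order $\log(2/f_k(w))/\log(2k)$. Put $T=\exp(\sqrt{\log n})$.

If $f_1(w)\le1/T$, then $k=1$ gives the lower bound. Otherwise, take $k=\lceil16T\log n\rceil$, which is at most $n$ for large $n$. By (6), $f_k(w)\le11/n$. Since $\log(2k)=O(\sqrt{\log n})$, the lower bound follows again.

For the upper bound, use the padded geometric graph with $\theta=1/T$. For $k\le T$, it has $f_k(w)\ge1/(2eT)$. For $k>T$, it has $f_k(w)\ge1/(2n)$, while $\log(2k)\ge\sqrt{\log n}$. In both cases the ratio is $O(\sqrt{\log n})$. ∎

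### 6.2 ADDIS-Graphs and graphs with cycles

Consider independent $p$-values and constant ADDIS parameters $\lambda<\tau$. The ADDIS-Graph [5] with fixed weights tests $H_i$ at level $\alpha(\tau-\lambda)w_i(A)$, where $w$ is an Online-Graph and $A=\{j<i:\lambda<p_j\le\tau\}$. ADDIS-Spending [14] uses the level $\alpha(\tau-\lambda)\gamma_{|A|+1}$ with the same set $A$. Every $A\subseteq[i-1]$ arises from some $p$-values. Hence the factor needed to dominate ADDIS-Spending is again the price of $w$, and all our bounds on the price apply. In particular, the data-dependent weights in [5, Proposition 3.2 and Lemma 5.1] cannot in general be replaced by fixed ones, even if a constant loss of level is allowed.

Backward arrows do not help either. Consider an offline graph [2] on $[n]$, possibly with cycles. Its weight for $H_i$ in the intersection hypothesis $H_I$ is the probability that its walk first enters $I$ at $i$. Suppose that this graph, at level $C\alpha<1$, dominates closed Alpha-Spending at level $\alpha$. Use the $p$-values from the proof of Lemma 2.6, with $p_j=1$ for $j>i$. The graph must reject $H_I$ for $I=A\cup\{i,\dots,n\}$, and only $p_i$ can cause this rejection. Thus the walk first enters $I$ at $i$ with probability at least $\gamma_{|A|+1}/C$.

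Now let $S$ be the set of records of the walk, that is, the states that exceed all earlier states. From a record $j$, the next record is the first subsequent state above $j$. The records therefore form a Markov walk with increasing indices and define an Online-Graph. If the original walk first enters $I$ at $i$, then $i\in S$ and $S\cap A=\emptyset$. This Online-Graph has price at most $C$, so $C\ge C_1(\gamma,n)$.

## 7 Discussion

The geometric case noted in [4] is the only one in which a fixed Online-Graph can match closed Alpha-Spending on an infinite stream when the spending sequence sums to one. At a finite horizon, tuning the roughly $n^2/2$ weights of a graph improves its guarantee by at most a constant factor over a family with one parameter. For polynomial spending sequences, closed Alpha-Spending thus offers a guarantee that no fixed graph approaches. Entangling recovers it up to a constant with about $\log\log n/\log h$ components.

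These results use uniform comparisons, as does the admissibility theory of [4]. They matter when each hypothesis needs its own assurance, for example when the arms of a platform trial have different sponsors. They do not imply that graphs have low average power. Indeed, the two procedures make similar numbers of rejections in the data examples of [4]. We have also not optimised the constants, and the finite-horizon lower bounds are informative only for large $n$.

Two quantitative questions remain open: the leading constant in Corollary 4.3, and the exact logarithmic factor in Theorem 5.1 for fixed $M\ge2$.

## Appendix

### Omitted proofs

*Proof of Proposition 2.4.* We perturb the usual distribution under which Bonferroni's inequality is an equality; compare [15] for the admissibility of the Bonferroni test.

Let $d$ be the procedure defined by $w$, and let $d'\ge d$ be an online procedure. Suppose that $d'_i(q)=1$ and $d_i(q)=0$ for some sequence $q$ of $p$-values. Both procedures are online, so we may assume $q_j=1$ for $j>i$. Put
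$$R=\{j\le i:d_j(q)=1\},\qquad I=\mathbb N\setminus R,\qquad\ell_j=\alpha w_j(I)\quad(j\in I).$$
Then $i\in I$ and $\sum_{j\in I}\ell_j=\alpha$. For $j\in I\cap[i]$, the procedure $d$ tests $H_j$ at level $\ell_j$ and accepts it, so $q_j>\ell_j$. For $j>i$, we have $q_j-\ell_j\ge1-\alpha$. Hence there is $\varepsilon\in(0,1-\alpha]$ with $\ell_j+\varepsilon\le q_j$ for all $j\in I$.

For $j\in I$, let $q^{(j)}$ be the sequence that equals $0$ on $R$, equals $\ell_j$ at $j$, and equals $1$ elsewhere. Let the sequence of $p$-values be $q^{(j)}$ with probability $\ell_j$, be $q$ with probability $\varepsilon$, and be identically $1$ otherwise. For $j\in I$ and $y\in[0,1)$,
$$\mathbb P(p_j\le y)=\ell_j\mathbb 1\{y\ge\ell_j\}+\varepsilon\mathbb 1\{y\ge q_j\}\le y.$$
We may therefore take $I$ as the index set of the true hypotheses.

At $q^{(j)}$, the procedure $d$ rejects $H_j$, and so does $d'$. At $q$, the procedure $d'$ rejects $H_i$. The FWER of $d'$ is thus at least $\alpha+\varepsilon$. ∎

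*Proof of Corollary 4.3.* By (1) and Theorem 4.1, it suffices to evaluate $\kappa$ with $k^{-h}$ in place of $\gamma_k$. Let $n$ be large, and put $R=(n/\log^hn)^{1/(h+1)}$. Then $2\le R\le\sqrt n$ and $n(R\log n)^{-h}=R$.

For the lower bound, first let $\theta\le1/R$. The ratio at $k=1$ is then at least $R/2$. If $\theta>1/R$, take $k=\lceil R\log n\rceil+1\le\min(n,2R\log n)$. Then $G_\theta(k)\le e^{-\theta(k-1)}\le1/n$, so the ratio is at least $nk^{-h}/2\ge2^{-h-1}R$.

For the upper bound, take $\theta=1/R$ and $k_*=(R\log n)/5$. For $k\ge k_*$, the ratio is at most $nk^{-h}\le5^hR$. For $1\le k\le k_*$, the inequality $1-\theta\ge e^{-2\theta}$ bounds the ratio by $Rk^{-h}e^{2k/R}$. This function is log-convex in $k$, so its maximum is attained at an endpoint. At $k=1$ it is at most $eR$. At $k=k_*$ it equals $5^hR^2n^{-3/5}\le5^hR$. ∎

*Proof of Corollary 5.3.* Fix $\eta\in(1,h)$ and an integer $K_0\ge3$. Apply (5) to the truncated sequence $\gamma_k\mathbb 1\{k\le K_0\}$. This bounds $\gamma_k$, for $k\le K_0$, by a combination of $K_0$ geometric sequences whose coefficients sum to at most $e$.

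For $\nu\ge1$, put
$$K_\nu=K_{\nu-1}^\eta,\qquad c_\nu=ebK_\nu K_{\nu-1}^{-h}=ebK_0^{-(h-\eta)\eta^{\nu-1}}.$$
By (3), we have $c_\nu G_{1/K_\nu}(k)\ge bK_{\nu-1}^{-h}\ge\gamma_k$ for $K_{\nu-1}\le k\le K_\nu$. Choose $K_0$, independently of $n$, so large that $\sum_{\nu\ge1}c_\nu\le C-e$. We have $K_\nu\ge n$ once $\nu\ge\log\log n/\log\eta$. Dividing all coefficients by $C$ therefore gives an entangled graph with price at most $C$ and at most
$$K_0+\lceil\log\log n/\log\eta\rceil$$
components. Since $\eta$ can be arbitrarily close to $h$, the upper bound follows.

In particular, the smallest $M$ is $O(\log\log n)$. For this $M$, Theorem 5.1 gives $n^{1/\sigma_M}=O(\log^2n)$. Hence, for large $n$,
$$\frac{h^{M+1}}{h-1}\ge\sigma_M\ge\frac{\log n}{3\log\log n}.$$
Taking logarithms gives the lower bound. ∎

## References

[1] Blanchet, J., Gallego, G. and Goyal, V. (2016). A Markov chain approximation to choice modeling. *Operations Research* 64, 886–905.

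[2] Bretz, F., Maurer, W., Brannath, W. and Posch, M. (2009). A graphical approach to sequentially rejective multiple test procedures. *Statistics in Medicine* 28, 586–604.

[3] Devanur, N. R., Dughmi, S., Schwartz, R., Sharma, A. and Singh, M. (2013). On the approximation of submodular functions. arXiv:1304.4948.

[4] Fischer, L., Bofill Roig, M. and Brannath, W. (2022). The online closure principle. arXiv:2211.11400.

[5] Fischer, L., Bofill Roig, M. and Brannath, W. (2023). ADDIS-Graphs for online error control with application to platform trials. arXiv:2301.11711.

[6] Fischer, L., Bofill Roig, M. and Brannath, W. (2023). An exhaustive ADDIS principle for online FWER control. arXiv:2308.13827.

[7] Fischer, L. and Ramdas, A. (2024). Admissible online closed testing must employ e-values. arXiv:2407.15733.

[8] Foster, D. P. and Stine, R. A. (2008). α-investing: a procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society B* 70, 429–444.

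[9] Hartog, W. and Lei, L. (2025). Family-wise error rate control with e-values. arXiv:2501.09015.

[10] Hommel, G., Bretz, F. and Maurer, W. (2007). Powerful short-cuts for multiple testing procedures with special reference to gatekeeping strategies. *Statistics in Medicine* 26, 4063–4073.

[11] Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles.* Springer.

[12] Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* 63, 655–660.

[13] Maurer, W. and Bretz, F. (2013). Memory and other properties of multiple test procedures generated by entangled graphs. *Statistics in Medicine* 32, 1739–1753.

[14] Tian, J. and Ramdas, A. (2021). Online control of the familywise error rate. *Statistical Methods in Medical Research* 30, 976–993.

[15] Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. *Annals of Statistics* 50, 351–375.
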